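# Separate Decoding of Items in Rounds: Sharp Thresholds for Noisy Group Testing with Diffuse Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing, $k$ defective items among $p$ must be found from pooled tests. Scarlett and Cevher showed that deciding each item separately, from the outcomes and its own column of the test matrix, attains a fraction $\log 2$ of the optimal rate for noiseless partial recovery, and a similar fraction under symmetric noise. We determine how much of this loss is recovered by $r$ rounds of separate decisions, where the columns of accepted items become public between rounds. We assume that $k=\Theta(p^\theta)$, that the noise is a finite-output channel acting on the noiseless outcome, and that $o(k)$ errors are allowed. Then $(1+o(1))k\log(p/k)/C_r$ tests suffice, where $C_r$ is an optimized $r$-step Riemann sum for the mutual information of the channel. Our main result is a matching strong converse. It covers every $r$-round decoder that makes at most $kp^{o(1)}$ columns public, and every *diffuse* design, meaning one whose entries are independent with vanishing inclusion probabilities, up to mild conditioning of each column. Bernoulli, constant-column and spatially coupled designs are examples. Two rounds raise the noiseless fraction from $0.693$ to above $0.79$, and the gap to capacity is $(\kappa+o(1))/r$ for an explicit constant $\kappa$.

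## I. Introduction

Group testing seeks an unknown set $S\subset\{1,\dots,p\}$ of defective items by testing pools of items. In the non-adaptive problem, the $n$ pools are the rows of a matrix $\mathbf X\in\{0,1\}^{n\times p}$ chosen beforehand, and test $t$ returns a possibly corrupted version of
$$U_t=\bigvee_{j\in S}X_{tj}.$$
See [1] for a survey.

One of the simplest decoding methods, due to Malyutov and Mateev [2], decides item $j$ from its column $\mathbf X_j$ and the outcomes alone. Scarlett and Cevher [3] found its partial recovery threshold under i.i.d. Bernoulli testing. In the noiseless and symmetric noise models, it reaches about 70% of the rate of joint decoding. Their converse concerns the average number of errors under that design. They asked for converses that bound the error probability, and for converses beyond i.i.d. testing.

A separate decoder loses rate because it treats the other defectives as noise. Once some defectives have been found, this is no longer necessary. In this paper we allow $r$ rounds of separate decisions, and find the best rate for every $r$ over a broad class of random designs.

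### A. Problem Setup

The set $S$ is a uniformly random subset of size $k=\Theta(p^\theta)$, independent of $\mathbf X$, where $\theta\in(0,1)$ is fixed. Asymptotic notation refers to $p\to\infty$ unless stated otherwise, and logarithms are natural.

Given $S$ and $\mathbf X$, the outcomes $\mathbf Y=(Y_1,\dots,Y_n)$ are independent with $Y_t\sim W_{U_t}$. Here $W_0\ne W_1$ are fixed distributions on a finite set $\mathcal Y$, which we take to be the union of their supports. This includes the noiseless, symmetric, Z-channel and erasure models.

For an estimate $\hat S$, write $P_{\rm e}=\mathbb P[\hat S\ne S]$ and
$$P_{\rm e}(d_{\rm pos},d_{\rm neg})=\mathbb P\big[|\hat S\setminus S|>d_{\rm pos}\ \text{ or }\ |S\setminus\hat S|>d_{\rm neg}\big].$$
The *rate* is $k\log(p/k)/n$.

If $\mathbb P[U_t=0]=q$, then $Y_t$ has law $P_q=qW_0+(1-q)W_1$. We write $I(q)$ for the corresponding mutual information $I(U_t;Y_t)$, and $C=\max_qI(q)$ for the capacity. With $D$ denoting KL divergence, define
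$$h(q)=D(W_1\|P_q),\qquad g(u)=e^{u}h(e^{-u})\quad(u>0).$$
The function $h$ is nonnegative and strictly convex with $h(0)=0$. Hence $g$ is positive and strictly decreasing. Our thresholds are given by
$$C_r=\sup_{u_1\ge\dots\ge u_r\ge u_{r+1}=0}\ e^{-u_1}\sum_{i=1}^r(u_i-u_{i+1})\,g(u_i),\tag{1}$$
with the convention $0\cdot g(0)=0$. In particular, $C_1=\max_\nu\nu h(e^{-\nu})$ is the rate obtained in [3].

### B. Separate Decoding in Rounds

An *$r$-round separate decoder* uses a public board, which initially contains $\Pi_0=\mathbf Y$. In round $i=1,\dots,r$, every item $j$ not yet on the board evaluates a rule
$$\phi_{ij}(\mathbf X_j,\Pi_{i-1})\in\{0,1\}.$$
The items whose rule returns 1 form a set $A_i$. They are *posted*: their indices, their columns and the round number are added to the board, giving $\Pi_i$. The estimate $\hat S$ is any function of $\Pi_r$. We write $A=A_1\cup\dots\cup A_r$.

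The rules are deterministic, may depend on the distribution of $\mathbf X$, and have unlimited computing power. The case $r=1$ with $\hat S=A$ is separate decoding as defined in [3]. Since a posted item reveals everything it knows, the model also covers protocols in which the items of $A$ broadcast arbitrary messages.

A converse needs two restrictions. First, $|A|$ must be limited, since posting every item permits joint decoding. We allow $kp^{o(1)}$ postings. Second, the matrix cannot be arbitrary: a deterministic matrix can be built into the rules, and each item can then run a joint decoder on $\mathbf Y$. We use the following class.

**Definition 1.** *(Diffuse design)* Let $w_{tj}\in[0,w_{\max}]$ be arbitrary numbers with $w_{\max}\to0$, and let $\pi_j=\prod_t\mathrm{Bernoulli}(w_{tj})$. A design is *diffuse* if its columns are independent, and the law $\mu_j$ of column $j$ is $\pi_j$ conditioned on a set $\mathcal E_j$, where $\min_j\pi_j(\mathcal E_j)\ge p^{-o(1)}$.

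Without conditioning, this gives all designs with independent entries and uniformly vanishing inclusion probabilities.

Conditioning covers designs in which an item joins $O(\log p)$ tests in total, choosing a prescribed number uniformly from each of $o(\log p)$ disjoint compartments of size $\omega(\log p)$. This follows from $\mathbb P[\mathrm{Bin}(N,d/N)=d]\ge1/(e\sqrt d)$ for $d\ge1$. The constant-column design [4] and the spatially coupled designs of [5], [6] have this form.

### C. Related Work

**Information-theoretic limits.** For binary outcomes, the best rate for recovery up to $o(k)$ errors is $C$; see [1], [6]. Exact recovery thresholds under noise for the standard random designs were found in [6], [7]. McMorrow and Scarlett [8] showed that in the noiseless model with $\theta\ge\frac12$, no design exceeds the rate $(\log2)^2$ if only false positives are permitted. Some false negatives must therefore be allowed in any improvement that holds for all $\theta$.

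**Efficient algorithms.** Noisy versions of the COMP and DD algorithms were analyzed in [4], [9]. Coja-Oghlan et al. attain rate $C$ in polynomial time using spatial coupling, both without noise [5] and with noise [6]. Their decoders work through a sequence of compartments whose number grows with $p$. We do not reduce their number of tests. Our question is what can be done with a given number of sequential steps, for which we know of no earlier threshold beyond one step.

**Separate decoding of items.** The case of bounded $k$ was treated in [2], and the relevant mutual information was evaluated for several models by Laarhoven [10]. The closest work is [3], whose threshold rule we apply in every round. Evidence of a different kind that the standard designs are hard to decode, based on low-degree polynomials, appears in [11].

**Successive decoding.** Our construction adapts an established idea from channel coding: give the users unequal strengths and decode them in order. This idea underlies superposition coding [12], rate splitting [13], and the power allocation of Joseph and Barron [14] for sparse superposition codes.

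Our converse borrows two general devices. One is conditioning on the success event, as in [15]. The other is Maurey's subsampling argument [16].

### D. Contributions

For each fixed $r$, in the setting of Section I-A, we prove the following.

- **Achievability (Theorem 1).** Every rate below $C_r$ is attained in $r$ rounds with $o(k)$ errors. The design has independent entries with at most $r$ different inclusion probabilities, and decoding takes $O(np)$ operations. For sufficiently small $\theta$, recovery is exact.
- **Converse (Theorem 2).** With a diffuse design and $kp^{o(1)}$ postings, no $r$-round separate decoder recovers $S$ up to $o(k)$ errors at a rate above $C_r$. The success probability is $e^{-\Omega(k\log p)}$. Thus, for a given number of rounds, neither constant column weights nor spatial coupling improves on Theorem 1. Already for $r=1$, this gives an error probability converse as requested in [3], and it applies well beyond i.i.d. testing.
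- **Items must be treated unequally (Corollary 1).** If, in addition, $w_{tj}$ does not depend on $j$, then the threshold stays at $C_1$ for every fixed $r$.
- **Gap to capacity (Theorem 3).** Every extra round strictly increases $C_r$, and $C-C_r\sim\kappa/r$ as $r\to\infty$.

Sections II and III contain the achievability and converse results. Section IV evaluates the thresholds.

## II. Achievability Results

We split the items into $r$ classes and decode one class per round. A test containing a known defective says nothing about the other items, so it is discarded in later rounds.

### A. Test Design and Decoder

Fix $u_1>\dots>u_r>u_{r+1}=0$, and set
$$\nu_i=u_i-u_{i+1},\qquad c_i=e^{-u_1}\nu_i\,g(u_i),\qquad \bar c=\sum_{i=1}^rc_i.$$
Since $g$ is decreasing, splitting a step never lowers the sum in (1). Such strictly decreasing sequences therefore bring $\bar c$ arbitrarily close to $C_r$.

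Partition the items into classes $G_1,\dots,G_r$ with $|G_i|=pc_i/\bar c+O(1)$. Each item of $G_i$ joins each test independently with probability
$$w_i=\frac{\nu_i\bar c}{c_ik}.$$
A test then contains about $\nu_i$ defectives of class $i$ on average.

Let $q_i=e^{-u_i}$ and $f_i(y)=W_1(y)/P_{q_i}(y)$, so that $f_i\le1/(1-q_i)$. We take $p$ large enough that $w_i<1-q_i$ for all $i$. Define the information densities
$$\imath_i(1,y)=\log f_i(y),\qquad \imath_i(0,y)=\log\frac{1-w_if_i(y)}{1-w_i},$$
with $\log0=-\infty$.

Let $O_i$ be the set of tests containing no item posted before round $i$. Given a threshold $\gamma$, round $i$ posts
$$A_i=\{j\in G_i:\sigma_j>\gamma\},\qquad \sigma_j=\sum_{t\in O_i}\imath_i(X_{tj},Y_t).\tag{2}$$
The output is $\hat S=A$. Each item is scored only once.

### B. Non-Asymptotic Bound on False Positives

The following bound holds whatever mistakes were made in earlier rounds.

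**Lemma 1.** *(False positives)* The decoder (2) satisfies $\mathbb E|\hat S\setminus S|\le pe^{-\gamma}$.

*Proof.* Condition on $S$ and let $j\in G_i\setminus S$. The column $\mathbf X_j$ affects neither the outcomes nor the earlier rounds, so it is independent of $(\mathbf Y,O_i)$. For each $y$,
$$w_ie^{\imath_i(1,y)}+(1-w_i)e^{\imath_i(0,y)}=1.$$
Hence $\mathbb E[e^{\sigma_j}\mid\mathbf Y,O_i]=1$. Apply Markov's inequality and sum over $j$. ∎

### C. Asymptotic Analysis

**Theorem 1.** *(Achievability in $r$ rounds)* Fix $r\ge1$ and $\eta>0$. The parameters above can be chosen so that the following hold for every fixed $\alpha>0$.

(i) If $n\ge(1+\eta)\dfrac{k\log(p/k)}{C_r}$, then $P_{\rm e}(\alpha k,\alpha k)\to0$.

(ii) If $n\ge(1+\eta)\dfrac{k\log p}{C_r}$, then $P_{\rm e}(0,\alpha k)\to0$.

(iii) There is $\theta_0>0$, depending only on $r$, $\eta$ and the channel, such that $P_{\rm e}\to0$ under the condition in (ii) whenever $\theta<\theta_0$.

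*Proof.* Let $\Lambda=\log(p/k)$ in case (i), and $\Lambda=\log p$ otherwise. By ignoring tests, we may assume $n=\lceil(1+\eta)k\Lambda/C_r\rceil$. Choose $u_1,\dots,u_r$ and $\delta>0$ such that $(1+\eta)\bar c/C_r\ge1+3\delta$, and set $\gamma=(1+\delta)\Lambda$.

By Lemma 1, with probability $1-o(1)$ there are $o(k)$ false positives in case (i), and none in the other cases. To treat the defectives, condition on a set $S$ satisfying $|S\cap G_i|=kc_i/\bar c+O(k^{2/3})$ for all $i$. This holds with probability $1-o(1)$.

*Ideal scores.* Let $O_i^*$ be the set of tests containing no defective from $G_1\cup\dots\cup G_{i-1}$. For $j\in S\cap G_i$, define
$$\sigma_j^*=\sum_{t=1}^n\mathbb 1\{t\in O_i^*\}\,\imath_i(X_{tj},Y_t).$$
The summands are i.i.d., almost surely bounded by a constant, and have variance $O(1/k)$.

We have $\mathbb P[t\in O_i^*]\to e^{-(u_1-u_i)}$. Given $t\in O_i^*$, the law of $Y_t$ is $W_1$ if $X_{tj}=1$, and tends to $P_{q_i}$ if $X_{tj}=0$. Moreover,
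$$\imath_i(0,y)=w_i(1-f_i(y))+O(k^{-2}),\qquad\sum_yP_{q_i}(y)f_i(y)=1,$$
so the case $X_{tj}=0$ contributes $o(1/k)$ to the mean. Each summand therefore has mean
$$w_ie^{-(u_1-u_i)}h(q_i)+o(1/k)=\frac{\bar c+o(1)}k.$$
Thus $\mathbb E\sigma_j^*\ge(1+3\delta-o(1))\Lambda$ and $\mathrm{Var}\,\sigma_j^*=O(\Lambda)$. For large $p$, Bernstein's inequality gives
$$\mathbb P[\sigma_j^*\le(1+2\delta)\Lambda]\le e^{-\theta_0\Lambda},\tag{3}$$
where $\theta_0>0$ does not depend on $\theta$.

*Exact recovery.* In case (iii), a union bound in (3) shows that with probability $1-o(1)$ every defective has $\sigma_j^*>\gamma$. If there are also no false positives, induction on $i$ gives $O_i=O_i^*$ and $A_i=S\cap G_i$.

*Propagation of errors.* For (i) and (ii), let $N_t$ be the number of defectives in test $t$. With probability $1-o(1)$, the bound on false positives holds together with the following:

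- only $o(k)$ defectives have $\sigma_j^*\le(1+2\delta)\Lambda$, by (3) and Markov's inequality;
- all columns have weight $O(\log p)$, by the Chernoff and union bounds;
- $\sum_tN_t^2=O(n)$, by Chebyshev's inequality.

On this event, suppose that the first $i-1$ classes were decoded with $o(k)$ errors. Every test in $O_i\triangle O_i^*$ contains a misclassified item of those classes, so $|O_i\triangle O_i^*|=o(k\log p)=o(n)$. By Cauchy–Schwarz,
$$\sum_{t\in O_i\triangle O_i^*}N_t=o(n).$$
Hence all but $o(k)$ defectives lie in only $o(\log p)$ of these tests. For such a defective $j\in G_i$,
$$|\sigma_j-\sigma_j^*|\le O(1)\cdot o(\log p)+O(1/k)\cdot o(n)=o(\Lambda).$$
So all but $o(k)$ defectives of $G_i$ are posted. Induction over the $r$ rounds completes the proof. ∎

## III. Converse Results

A general decoder need not assign items to rounds in advance. It may post likely non-defectives to learn their columns, and it may draw conclusions from the silence of other items.

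To handle this, we label each defective by the round in which it is exposed, and condition on all the labels. The conditioning costs only $O(k)$ nats, but it destroys independence. We therefore need information bounds that survive any change of measure of cost $o(k\log p)$.

### A. Bounds for a Single Test

**Lemma 2.** *(Information in one test)* Let $V_a\sim\mathrm{Bernoulli}(w_a)$, $a\in T$, be independent, with $w_a\le w_{\max}\le\frac12$. Let $Y$ be the channel output for the input $\bigvee_aV_a$. Write $u(B)=-\sum_{a\in B}\log(1-w_a)$. Then for every $L\subseteq T$,
$$\sum_{a\in L}I(V_a;Y)\le e^{-u(T)}u(L)\,g(u(T))+2w_{\max}.$$

*Proof.* Let $q=e^{-u(T)}$. The case $q=1$ is trivial. Otherwise,
$$I(V_a;Y)=w_ah(q)+(1-w_a)D\big(P_{q/(1-w_a)}\,\|\,P_q\big).$$
The first terms sum to at most $u(L)h(q)$. Data processing and the $\chi^2$ bound give $D(P_{q'}\|P_q)\le(q'-q)^2/(q(1-q))$, so the second term is at most $2w_{\max}w_aq/(1-q)$. Finally, $\sum_aw_a\le\log(1/q)\le(1-q)/q$. ∎

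For laws $M,M'$, a function $f$ and $s\in(0,1]$, we will use
$$s\,\mathbb E_Mf\le D(M\|M')+\log\mathbb E_{M'}e^{sf},\qquad \log\mathbb E_{M'}e^{sf}\le s\,\mathbb E_{M'}f+s^2\,\mathbb E_{M'}e^{|f|}.\tag{4}$$
The first inequality is the Donsker–Varadhan inequality. The second follows from the exponential series and $\log(1+x)\le x$.

The next lemma controls a sum of marginal divergences, with constants that do not depend on the number of terms.

**Lemma 3.** *(Dimension-free continuity)* Let $\omega$ be a product law on $\{0,1\}^T$ and let $L\subseteq T$. For a law $M$ with marginals $M_a$, put
$$\Psi(M)=\sum_{a\in L}D(M_a\|\omega_a).$$
Let $M'$ be a law with $M'\le b\,\omega$ pointwise. Then for all $M$,
$$\Psi(M)\le D(M\|M')+\log b.\tag{5}$$
Moreover, for each $\epsilon\in(0,1)$ there is $c\ge1$, depending only on $b$ and $\epsilon$, such that
$$\Psi(M)\le\Psi(M')+\epsilon+c\,D(M\|M').\tag{6}$$

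*Proof.* Since $\omega$ is a product law, $\Psi(M)\le D(M\|\omega)$, which gives (5). Put $B=1+\log b$. If $D(M\|M')\ge1$, then (5) implies (6) for any $c\ge B$. We may therefore assume $D(M\|M')<1$, and so $\Psi(M)\le B$.

Let $\delta=\epsilon/(2B)$. On the support of $\omega$, define
$$f_a=\delta+(1-\delta)\frac{M_a}{\omega_a},\qquad f(z)=\sum_{a\in L}\log f_a(z_a).$$
Concavity of the logarithm gives $\mathbb E_Mf\ge(1-\delta)\Psi(M)$. Since $\mathbb E_{\omega_a}f_a=1$, the first part of (4), applied to each coordinate with $s=1$, gives $\mathbb E_{M'}f\le\Psi(M')$. Also $\mathbb E_\omega e^f=1$.

For $x\ge\delta$ we have $(x-1)^2/x\le(2/\delta)(x\log x-x+1)$. By convexity, $D(f_a\omega_a\|\omega_a)\le D(M_a\|\omega_a)$. Hence
$$\mathbb E_\omega e^{-f}=\prod_{a\in L}\Big(1+\mathbb E_{\omega_a}\frac{(f_a-1)^2}{f_a}\Big)\le e^{2B/\delta}.$$
It follows that $\mathbb E_{M'}e^{|f|}\le B':=b(1+e^{2B/\delta})$. Combining the two parts of (4), we obtain
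$$\Psi(M)\le\Psi(M')+\delta B+sB'+\frac{D(M\|M')}s.$$
Take $s=\epsilon/(2B')$ and $c=\max\{B,1/s\}$. ∎

### B. Bounds under a Change of Measure

Fix a diffuse design with $0<w_{\max}\le\frac12$. Put $m=k\log p$ and $[k]=\{1,\dots,k\}$, and assume $n=O(m)$. Define a reference law $R$ for $(\bar{\mathbf X},J,\mathbf V,\mathbf Y)$ as follows:

- the pairs $(J_a,\mathbf V_a)$, $a\in[k]$, are i.i.d. with law $\pi(j,v)=\pi_j(v)/p$;
- $Y_t$ is the channel output for the input $\bigvee_aV_{at}$;
- $\bar{\mathbf X}$ is an independent sample of the design.

The pair $(J_a,\mathbf V_a)$ will represent the index and column of the $a$-th defective. For $B\subseteq[k]$, put
$$u_t(B)=-\sum_{a\in B}\log(1-w_{tJ_a}).$$

In this subsection, $Q$ is any law of the same variables with
$$\Delta:=D(Q\|R)=o(m),$$
and $L\subseteq T\subseteq[k]$ are non-random sets, which may depend on $p$. The set $T$ represents the defectives not yet exposed. Define
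$$F_T=\big(\bar{\mathbf X},\ \mathbf Y,\ (J_a,\mathbf V_a)_{a\notin T}\big),\qquad O=\{t:V_{at}=0\text{ for all }a\notin T\}.$$

We first show that $F_T$ says almost nothing about the indices of the unexposed defectives.

**Lemma 4.** *(Information about indices)* We have $|T|\log p-H_Q(J_T\mid F_T)=o(m)$.

*Proof.* Let $u_t=u_t(T)$ and $q_t=e^{-u_t}$. Under $R$, given $\bar{\mathbf X}$, $J$ and $(\mathbf V_a)_{a\notin T}$, the outcomes are independent. They have law $P_{q_t}$ for $t\in O$, and law $W_1$ otherwise. We show that a small sample of the indices nearly determines the numbers $q_t$.

Let $s=\sqrt{w_{\max}}$, and form $T'$ by retaining each element of $T$ independently with probability $s$. Set $\hat u_t=u_t(T')/s$ and $\hat q_t=e^{-\hat u_t}$. For every fixed $J$,
$$\mathbb E(\hat u_t-u_t)^2\le 2w_{\max}u_t/s=2su_t.$$
The map $x\mapsto e^{-x^2}$ is 1-Lipschitz, so $|\hat q_t-q_t|\le|\hat u_t-u_t|/\sqrt{u_t}$ when $u_t>0$. When $u_t=0$, we have $\hat q_t=q_t$. Thus $\mathbb E|\hat q_t-q_t|\le\sqrt{2s}$. By Markov's inequality, we can fix one set $T'$ such that
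$$|T'|\le3sk,\qquad\mathbb E_Q\sum_t|\hat q_t-q_t|\le3\sqrt{2s}\,n.$$

Let $\epsilon=s^{1/4}$ and $\tilde q_t=(\hat q_t+\epsilon)/(1+2\epsilon)$. For every $y$,
$$\frac{P_{q_t}(y)}{P_{\tilde q_t}(y)}\le\max\Big\{\frac{q_t}{\tilde q_t},\frac{1-q_t}{1-\tilde q_t}\Big\}\le(1+2\epsilon)\Big(1+\frac{|\hat q_t-q_t|}\epsilon\Big).$$
Let $R'$ be the law of $(J_T,F_T)$ obtained from $R$ by using $P_{\tilde q_t}$ in place of $P_{q_t}$. Then
$$D(Q_{J_T,F_T}\|R')\le\Delta+2\epsilon n+3\sqrt{2s}\,n/\epsilon=o(m).$$
Under $R'$, the vector $J_{T\setminus T'}$ is uniform and independent of $(J_{T'},F_T)$. By the chain rule,
$$|T\setminus T'|\log p-H_Q(J_{T\setminus T'}\mid J_{T'},F_T)=o(m).$$
The entropy here is at most $H_Q(J_T\mid F_T)$, and $|T'|\log p=o(m)$. The lemma follows. ∎

Next we bound what $F_T$ says about the columns, taken one at a time.

**Lemma 5.** *(Information about columns)* We have
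$$\sum_{a\in L}\mathbb E_Q\,D\big(Q_{\mathbf V_a\mid J,F_T}\,\|\,\pi_{J_a}\big)\le\mathbb E_Q\sum_{t=1}^ne^{-u_t([k])}\,u_t(L)\,g(u_t(T))+o(m).\tag{7}$$

*Proof.* Let $Z_t=(V_{at})_{a\in T}$, and let $\omega_t$ be its product law under $R$ given $J$. Let $\Psi_t$ be the functional of Lemma 3 for $\omega_t$ and $L$. Define $\tilde Y_t=Y_t$ for $t\in O$, and $\tilde Y_t=*$ otherwise. This variable takes at most $N=|\mathcal Y|+1$ values.

Under $R$, the vectors $Z_t$ are independent given $(J,F_T)$. The conditional law $R_t$ of $Z_t$ equals its law given $(J,\tilde Y_t)$. By Bayes' rule,
$$R_t\le b_t\,\omega_t,\qquad\text{where }b_t=1/R(\tilde Y_t\mid J).$$

Let $Q_t$ be the law of $Z_t$ under $Q$, given $(J,F_T,Z_1,\dots,Z_{t-1})$. Expand each divergence on the left of (7) by the chain rule over $t$. By convexity, conditioning also on the earlier entries of the other columns can only increase each term. So the left side of (7) is at most $\mathbb E_Q\sum_t\Psi_t(Q_t)$. The chain rule also gives
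$$\mathbb E_Q\sum_tD(Q_t\|R_t)\le\Delta.$$

Fix $b\ge e$ and $\epsilon\in(0,1)$. Put $\xi_t=\Psi_t(R_t)$ if $b_t\le b$, and $\xi_t=\log b_t$ otherwise. Applying (6) in the first case and (5) in the second,
$$\mathbb E_Q\sum_t\Psi_t(Q_t)\le\mathbb E_Q\sum_t\xi_t+\epsilon n+c(b,\epsilon)\Delta.\tag{8}$$

By (5), $0\le\xi_t\le\log b_t$, and hence $\mathbb E_R[e^{\xi_t}\mid J]\le N$. Under $R$, the $\xi_t$ are independent given $J$. Conditionally on $J$, apply the first part of (4) to their sum and the second part to each term, with $s=\epsilon$. This gives
$$\mathbb E_Q\sum_t\xi_t\le\mathbb E_Q\sum_t\mathbb E_R[\xi_t\mid J]+\epsilon Nn+\Delta/\epsilon.\tag{9}$$

The values of $\tilde Y_t$ with $b_t>b$ contribute at most $N(\log b)/b$ to $\mathbb E_R[\xi_t\mid J]$. The other values contribute at most $\mathbb E_R[\Psi_t(R_t)\mid J]$, which equals $\sum_{a\in L}I(V_{at};\tilde Y_t)$ computed under $R$ for the given $J$. Under that law, the event $t\in O$ is independent of $Z_t$ and has probability $e^{-u_t([k]\setminus T)}$. Lemma 2 therefore yields
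$$\mathbb E_R[\xi_t\mid J]\le e^{-u_t([k])}u_t(L)\,g(u_t(T))+2w_{\max}+\frac{N\log b}b.\tag{10}$$

Combine (8)–(10). Since $\Delta=o(m)$ and $n=O(m)$, the lemma follows by letting $p\to\infty$, and then $\epsilon\to0$ and $b\to\infty$. ∎

### C. Asymptotic Analysis

**Theorem 2.** *(Strong converse for $r$ rounds)* Fix $r\ge1$ and $\eta>0$, and let $K\le kp^{o(1)}$. For every diffuse design and every $r$-round separate decoder,
$$\mathbb P\Big[\,|A|\le K,\ \ |\hat S|\le K,\ \ |\hat S\cap S|\ge\frac{nC_r}{\log(p/k)}+\eta k\,\Big]\le e^{-\Omega(k\log p)}.\tag{11}$$
In particular, suppose that the decoder posts at most $kp^{o(1)}$ items or outputs $\hat S=A$. If $\alpha\in[0,1)$ is fixed and
$$n\le(1-\eta)(1-\alpha)\frac{k\log(p/k)}{C_r},$$
then $P_{\rm e}(d_{\rm pos},\alpha k)\to1$ for all $d_{\rm pos}\le kp^{o(1)}$.

*Proof.* The second statement follows from (11), with $\eta(1-\alpha)$ in place of $\eta$ and $K\ge k+d_{\rm pos}$. The event in (11) is empty if $nC_r\ge k\log(p/k)$, so we may assume $n=O(m)$. If (11) fails, then the event has probability $e^{-o(m)}$ along a subsequence. We derive a contradiction on that subsequence.

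*Step 1: Coupling.* Let $J_1,\dots,J_k$ list $S$ in uniformly random order. Draw $\mathbf V_a\sim\mu_{J_a}$ independently, and let $\bar{\mathbf X}$ be an independent sample of the design. Form $\mathbf X$ by replacing column $J_a$ of $\bar{\mathbf X}$ with $\mathbf V_a$ for every $a$, and generate $\mathbf Y$.

Then $(S,\mathbf X,\mathbf Y)$ has the correct distribution. By Definition 1, the law $\mathbb P$ of $(\bar{\mathbf X},J,\mathbf V,\mathbf Y)$ satisfies
$$\frac{d\mathbb P}{dR}\le(1-k/p)^{-k}\,p^{o(k)}=e^{o(m)}.\tag{12}$$

*Step 2: Acceptance sets are small.* For an item $j$ not on the board $\Pi_{i-1}$, define
$$\mathcal B_{ij}=\{v\in\mathcal E_j:\ \phi_{ij}(v,\Pi_{i-1})=1\text{ and }\phi_{lj}(v,\Pi_{l-1})=0\text{ for all }l<i\}.$$
For items already on the board, let $\mathcal B_{ij}=\emptyset$. Thus $j\in A_i$ if and only if $\mathbf X_j\in\mathcal B_{ij}$.

Condition on $(J,\mathbf V,\mathbf Y)$. The event that $\Pi_{i-1}$ takes a given value is an intersection of events that each involve one column. Given also $\Pi_{i-1}$, the unposted non-defective columns therefore remain independent. Column $j$ has law $\mu_j$ conditioned on a set containing $\mathcal B_{ij}$, so it is posted with probability at least $\mu_j(\mathcal B_{ij})$.

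Writing $M_i=\sum_{j\notin S}\mu_j(\mathcal B_{ij})$, the conditional mean of $e^{-|A_i|}$ is thus at most $e^{-M_i/2}$. Markov's inequality gives
$$\mathbb P\big[|A_i|\le K,\ M_i>2K+2m\big]\le e^{-m}.\tag{13}$$

Now define
$$\mathcal A_i=\{(j,v):v\in\mathcal B_{ij}\text{ or }\bar{\mathbf X}_j\in\mathcal B_{ij}\}\quad(i\le r),\qquad\mathcal A_{r+1}=\hat S\times\{0,1\}^n.$$
Suppose that the event in (11) holds and that $M_i\le2K+2m$ for all $i\le r$. Since $\mathcal B_{ij}\subseteq\mathcal E_j$, we have $\pi_j(\mathcal B_{ij})\le\mu_j(\mathcal B_{ij})$. Also, at most $K+k$ items satisfy $\bar{\mathbf X}_j\in\mathcal B_{ij}$. Hence, for every $i\le r+1$,
$$\pi(\mathcal A_i)\le\frac{4(K+m)}p=:e^{-\Gamma},\qquad\Gamma=(1-o(1))\log\frac pk.\tag{14}$$

*Step 3: Fixing the labels.* Label $a\in[k]$ by the least $i\le r+1$ with $(J_a,\mathbf V_a)\in\mathcal A_i$, or by $r+2$ if there is none. There are at most $(r+2)^k=e^{o(m)}$ labelings. By (13), there is therefore an event $\mathcal G$ of probability $e^{-o(m)}$ on which the event in (11) holds, (14) holds, and the labeling is constant.

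Let $Q=\mathbb P[\,\cdot\mid\mathcal G]$. By (12), $D(Q\|R)=o(m)$. Let $L_i$ be the set of indices with label $i$, and let $T_i$ be the set with label at least $i$. These sets are non-random. Every defective in $\hat S$ has label at most $r+1$, so
$$\sum_{i=1}^{r+1}|L_i|\ge\frac{nC_r}{\log(p/k)}+\eta k.\tag{15}$$

We claim that on $\mathcal G$, the set $\mathcal A_i$ is a function of $F_{T_i}$. To see this, start from $\bar{\mathbf X}$ and substitute $\mathbf V_a$ in column $J_a$ only for $a\notin T_i$. Run $i-1$ rounds on this matrix, with the outcomes $\mathbf Y$.

This matrix can differ from $\mathbf X$ only in the columns $J_a$ with $a\in T_i$. By the definition of the labels, neither version of such a column lies in $\mathcal B_{lJ_a}$ for any $l<i$. By induction on $l$, the two runs produce the same boards. So $F_{T_i}$ determines $\Pi_{i-1}$, and hence $\mathcal A_i$.

*Step 4: Counting information.* For $a\in L_i$, the law of $(J_a,\mathbf V_a)$ under $Q$ given $F_{T_i}$ is supported on $\mathcal A_i$. By (14), its divergence from $\pi$ is at least $\Gamma$. The chain rule and convexity give
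$$\Gamma\le\log p-H_Q(J_a\mid F_{T_i})+\mathbb E_Q\,D\big(Q_{\mathbf V_a\mid J,F_{T_i}}\,\|\,\pi_{J_a}\big).$$
By subadditivity of entropy and Lemma 4,
$$\sum_{a\in L_i}\big(\log p-H_Q(J_a\mid F_{T_i})\big)\le|T_i|\log p-H_Q(J_{T_i}\mid F_{T_i})=o(m).\tag{16}$$
Summing over $a\in L_i$ and applying Lemma 5, we obtain for $i\le r$ that
$$\Gamma|L_i|\le\mathbb E_Q\sum_{t=1}^ne^{-u_t([k])}\,u_t(L_i)\,g(u_t(T_i))+o(m).\tag{17}$$
For $a\in L_{r+1}$, the index $J_a$ lies in $\hat S$, which is determined by $F_{T_{r+1}}$ and has size at most $K$. So (16) alone gives $\Gamma|L_{r+1}|=o(m)$.

Finally, $T_1=[k]$ and $u_t(L_i)=u_t(T_i)-u_t(T_{i+1})$. For each $t$, the sum over $i\le r$ of the terms in (17) is therefore at most the objective in (1) with $u_i=u_t(T_i)$ for $i\le r$. This is at most $C_r$. Hence
$$\Gamma\sum_{i=1}^{r+1}|L_i|\le nC_r+o(m),$$
which contradicts (15). ∎

### D. Application to Designs That Treat Items Equally

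The unequal inclusion probabilities in Section II are necessary. The following applies, in particular, to the i.i.d. Bernoulli and constant-column designs.

**Corollary 1.** *(No gain from rounds)* Consider a diffuse design in which $w_{tj}$ does not depend on $j$. Fix $r\ge1$ and $\eta,\alpha>0$, and let $K\le kp^{o(1)}$. If $n\le(1-\eta)k\log(p/k)/C_1$, then every $r$-round separate decoder satisfies
$$\mathbb P\big[|A|\le K,\ |\hat S|\le K,\ |\hat S\cap S|\ge\alpha k\big]\le e^{-\Omega(k\log p)}.$$

*Proof.* Repeat the preceding proof, with $\alpha k$ on the right of (15). Pass to a subsequence on which every $|L_i|/k$ converges. Let $i$ be the least index with a positive limit. Then $i\le r$, since $|L_{r+1}|=o(k)$, and $|T_i|=(1-o(1))k$.

By assumption, $u_t(L_i)=u_t(T_i)|L_i|/|T_i|$. Each summand in (17) is therefore at most $C_1|L_i|/|T_i|$. Multiplying (17) by $|T_i|/|L_i|=O(1)$ gives $k\log(p/k)\le nC_1+o(m)$, a contradiction. ∎

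## IV. Evaluation of the Thresholds

### A. Gap to Capacity

The function $I$ is strictly concave and vanishes at 0 and 1. Write its unique maximizer as $e^{-u^*}$.

**Theorem 3.** *(Dependence on the number of rounds)* We have $C_1<C_2<\dots<C$. As $r\to\infty$,
$$C-C_r=\frac{\kappa+o(1)}r,\qquad\kappa=\frac{e^{-u^*}}2\bigg(\int_0^{u^*}\sqrt{-g'(u)}\,du\bigg)^2\in(0,\infty).$$

The proof is in the Appendix. Together with Theorems 1 and 2, it determines the number of rounds needed to reach rate $(1-\epsilon)C$ with a diffuse design and $kp^{o(1)}$ postings. As $\epsilon\to0$, this number is $(1+o(1))\kappa/(C\epsilon)$.

### B. Applications to Specific Models

**Noiseless model:** Here $g(u)=-e^u\log(1-e^{-u})$, $C=\log2$ and $C_1=(\log2)^2$. Numerical integration gives $\kappa/C\approx0.70$.

For two rounds, take $(u_1,u_2)=(0.7,0.2)$. About 62% of the items then have inclusion probability $0.80/k$, and the others have $0.53/k$. This saves more than 12% of the tests required by one round.

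**Symmetric noise model:** For crossover probability $\rho$, we have
$$g(u)=e^uD_2\big(\rho\,\|\,\rho+(1-2\rho)e^{-u}\big),$$
where $D_2$ is the binary KL divergence.

The table lists lower bounds on $C_r/C$, obtained by evaluating (1) at the stated points and rounding down.

| $r$ | Noiseless: $(u_1,\dots,u_r)$ | Fraction of $C$ | $\rho=0.11$: $(u_1,\dots,u_r)$ | Fraction of $C$ |
|---|---|---|---|---|
| 1 | $(\log2)$ | 0.693 | $(0.55)$ | 0.710 |
| 2 | $(0.7,\,0.2)$ | 0.793 | $(0.6,\,0.25)$ | 0.827 |
| 3 | $(0.7,\,0.3,\,0.1)$ | 0.843 | $(0.65,\,0.35,\,0.15)$ | 0.876 |
| 4 | $(0.7,\,0.4,\,0.2,\,0.05)$ | 0.872 | $(0.65,\,0.4,\,0.25,\,0.1)$ | 0.903 |

## V. Conclusion

For diffuse designs and decoders that post $kp^{o(1)}$ items, the best rate for recovery up to $o(k)$ errors in $r$ rounds is $C_r$. The rate of [3] is the first term of this sequence. Improving on it within this model requires both a second round and unequal treatment of the items, and no fixed number of rounds reaches capacity.

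Several questions remain open. For exact recovery, our bounds match only as $\theta\to0$. We have not treated noise that depends on the number of defectives in a test. It would also be interesting to find the threshold when polynomially more than $k$ columns may be posted.

## Appendix

### A. Proof of Theorem 3

**Integral form.** We have
$$I(q)=qD(W_0\|P_q)+(1-q)h(q),\qquad I'(q)=D(W_0\|P_q)-h(q).$$
Hence $h=I-qI'$, which means that $g(u)=\frac d{du}\big[e^uI(e^{-u})\big]$. Since $I(1)=0$,
$$e^{-u}\int_0^ug(x)\,dx=I(e^{-u}).$$

Put $\psi=-g'$. With $q=e^{-u}$, we have $\psi(u)=h'(q)-h(q)/q$. This is continuous, and it is positive by the strict convexity of $h$. Also $h'(q)\le\sum_yW_1(y)^2/P_q(y)\le1/(1-q)$, so
$$0<\psi(u)\le1+1/u.$$
In particular, $0<\kappa<\infty$. The objective in (1) can now be written as
$$I(e^{-u_1})-e^{-u_1}E,\qquad E=\sum_{i=1}^r\int_{u_{i+1}}^{u_i}(x-u_{i+1})\,\psi(x)\,dx.\tag{18}$$

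**Strict inequalities.** The objective is continuous, because $h(q)\le-\log(1-q)$ implies $ug(u)\to0$ as $u\to0$. By (18), it tends to zero as $u_1\to\infty$. The supremum is therefore attained, with $u_1>0$. At a maximizer $E>0$, so $C_r<C$. Splitting a step of positive length strictly increases the objective, so $C_r<C_{r+1}$.

**Upper bound on the gap.** Fix $0<\epsilon<\min\{1,u^*\}$. On $[\epsilon,u^*+1]$, the function $\psi$ is uniformly continuous and bounded away from zero. A step $[a,b]$ in this range therefore contributes
$$\Big(\frac12+o(1)\Big)\Big(\int_a^b\sqrt\psi\Big)^2\tag{19}$$
to $E$, uniformly as $b-a\to0$.

Take $u_1=u^*$ and $r'=\lceil\sqrt\epsilon\,r\rceil$. Divide $[0,\epsilon]$ at the points $\epsilon(i/r')^2$. Since $\psi(x)\le2/x$ there, each step $[a,b]$ contributes at most $2(b-a)^2/b\le8\epsilon/r'^2$. Together these steps contribute at most $8\sqrt\epsilon/r$.

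Divide $[\epsilon,u^*]$ into $r-r'$ steps with equal values of $\int\sqrt\psi$. By (19),
$$E\le\frac{8\sqrt\epsilon}r+\frac{1+o(1)}{2(r-r')}\Big(\int_0^{u^*}\sqrt\psi\Big)^2.$$
Letting $r\to\infty$ and then $\epsilon\to0$ gives $\limsup_r r(C-C_r)\le\kappa$.

**Lower bound on the gap.** Take a maximizer for each $r$. Since $C_r\to C$, (18) forces $u_1\to u^*$ and $E\to0$. As $\psi$ is positive and continuous, the longest step then tends to zero.

Apply (19) and Cauchy–Schwarz to the at most $r$ steps contained in $[\epsilon,u^*+1]$. This gives
$$E\ge\frac{1-o(1)}{2r}\Big(\int_\epsilon^{u^*}\sqrt\psi\Big)^2.$$
Since $C-C_r\ge e^{-u_1}E$, letting $\epsilon\to0$ yields $\liminf_r r(C-C_r)\ge\kappa$. ∎
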